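# A Normal Form for Approximate Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Approximate differential privacy solves many problems that pure differential privacy cannot. Its extra power appears to have several sources, including advanced composition, Gaussian noise, and stability tests. We show that, for statistical tasks, one stability test accounts for all of it. Say that an algorithm is in *normal form* if it runs one purely private step and then one propose-test-release step. For constant $\epsilon\le1$ and $e^{-n}\le\delta\le n^{-2}$, every task that has an $(\epsilon,\delta)$-private algorithm with $n$ samples has an $(\epsilon,\delta)$-private normal form with $O(n)$ samples. The constant does not depend on the task, the data domain, or the output space. The best previous conversion of this kind passes through replicability and needs quadratically many samples. Our conversion also reduces $\delta$ to $\delta^k$ with $O(kn)$ samples. For smaller $\epsilon$ the overhead is $O(1/\epsilon)$, and we prove that this is optimal, even for fully adaptive compositions of any number of concentrated-private steps and stability tests. Finally, we determine how small $\delta$ must be for a normal form to exist with no additional data.

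## 1 Introduction

Differential privacy (Dwork et al., 2006) limits the effect that one record can have on the output of a computation. An algorithm $A$ is $(\epsilon,\delta)$-differentially private, or $(\epsilon,\delta)$-DP, if

$$\mathbb P(A(x)\in G)\le e^{\epsilon}\,\mathbb P(A(x')\in G)+\delta \tag{1}$$

for all events $G$ and all datasets $x,x'$ that differ in one record. The guarantee is called *pure* when $\delta=0$ and *approximate* otherwise.

Composition theorems treat the two parameters as separate resources. The privacy filter of Whitehouse, Ramdas, Rogers and Wu (2023) lets an analyst choose each pair $(\epsilon_m,\delta_m)$ after seeing earlier outputs. It keeps one budget for $\sum_m\epsilon_m^2$ and another for $\sum_m\delta_m$. Its proof splits each output distribution into a well-behaved part and a rare catastrophic part.

This split, however, exists only inside the proof. It is made after a pair $x,x'$ has been fixed, and it changes from pair to pair. It therefore says little about what approximately private algorithms can look like. For pure privacy that question has a short answer: every such algorithm is an exponential mechanism (McSherry and Talwar, 2007). For approximate privacy there is instead a long list of techniques.

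The simplest way to spend $\delta$ is propose-test-release (Dwork and Lei, 2009; Thakurta and Smith, 2013). One privately tests whether a deterministic function is constant near the dataset and, if so, publishes its exact value. We show that, for statistical tasks at constant $\epsilon$, no other use of $\delta$ is ever needed. Any algorithm, including an entire fully adaptive interaction, can be replaced by one pure step and one such test, at the cost of a constant factor in sample size.

### 1.1 Related Work

**Privacy Composition:** Kairouz et al. (2015) show that, on a fixed pair of neighbors, every $(\epsilon,\delta)$-DP algorithm is a post-processing of a four-outcome randomized response. Whitehouse et al. (2023) extend this reduction to adaptively chosen parameters, building on the filters of Rogers et al. (2016) and Feldman and Zrnic (2021). Regehr et al. (2026) and Tran et al. (2026) study when exact accounting remains valid under such adaptivity. These works analyze a given algorithm one pair of datasets at a time. We construct a single decomposition that serves all datasets.

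**Privacy and Stability:** Beimel et al. (2013) use stability tests to separate approximate from pure privacy. The closest predecessor of our work is Bun et al. (2023), which builds on Ghazi et al. (2021). They turn an approximately private algorithm with $n$ samples into a replicable one with $\tilde O(n^2)$ samples. Running it on $O(\log(1/\delta)/\epsilon)$ blocks with a shared seed, and testing the most common answer for stability, gives a private algorithm with any desired $\delta$. They also show that the quadratic loss is necessary for replicability, so this route cannot give a linear bound. Lin et al. (2025) remove $\delta$ by post-processing, provided it is small relative to the size of the output space. Our bounds do not involve that size.

**Techniques:** We use correlated sampling by exponential races (see Li and El Gamal, 2018). Correlated sampling is also central to Bun et al. (2023). We certify stability by looking only at deletions, an idea used by Kohli and Laskowski (2021) and Ghazi et al. (2023). Our pure step uses a Lipschitz extension in the manner of Borgs et al. (2018). The idea of privately selecting a random instance whose winner has a large lead appears in Leeman and Manurangsi (2025).

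### 1.2 Summary of Contributions

We make two contributions, which we state formally after fixing notation in Section 2.

**Normal Forms:** Theorem 2 in Section 3 puts any approximately private algorithm into normal form, given a larger sample.

**Informal Theorem 1.** *Suppose a statistical task has a $(1,\delta)$-DP algorithm with $n$ samples, where $e^{-n}\le\delta\le n^{-2}$. For every $\epsilon\le1$ and $k\ge1$, it has an $(\epsilon,\delta^k)$-DP algorithm with $O(kn/\epsilon)$ samples that consists of one pure step and one stability test. The failure probability grows by $O(\delta^{1/4})$.*

Theorem 3 gives a normal form on the original dataset when the original $\delta$ is sufficiently small. Theorem 4 replaces the pure step by public coins, at a logarithmic cost.

**Lower Bounds:** Theorem 5 in Section 4 shows that Theorems 2 and 3 are optimal up to constants. In particular, for small $\epsilon$, some tasks can be solved privately with a factor $\Omega(1/\epsilon)$ fewer samples than any composition of pure steps, Gaussian steps, and stability tests requires.

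The main obstacle is an order of quantifiers. Privacy controls the deletion of a set of records that is fixed in advance. A stability test must survive the deletion of the worst set, chosen after the output is known. We show that after subsampling, one error term controls all deletions at once, with no union bound over sets. The pure step then selects a seed under which correlated sampling survives all of them. Our constructions are information-theoretic, and we make no claim about running time.

## 2 Background on Differential Privacy

Records lie in a countable set $\mathbb X$, and the algorithms that we convert have outputs in a countable set $\mathcal Y$. No bound depends on the size of either set. We write $d(x,x')$ for Hamming distance, and call $x,x'$ neighbors if $d(x,x')=1$. Logarithms are natural, and $\mathrm{TV}$ denotes total variation distance.

Write $p_x(y)=\mathbb P(A(x)=y)$. Condition (1) says that $\sum_y(p_x(y)-e^\epsilon p_{x'}(y))_+\le\delta$ for neighbors. Iterating it gives group privacy:

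$$\sum_y\big(p_x(y)-e^{s\epsilon}p_{x'}(y)\big)_+\le se^{s\epsilon}\delta\qquad\text{whenever } d(x,x')\le s. \tag{2}$$

A *statistical task* is a family of distributions on $\mathbb X$, each with a set of correct outputs. An algorithm solves it with failure probability $\beta$ if, on i.i.d. samples from any member of the family, its output is correct with probability at least $1-\beta$.

**Definition 1 (Stability Test; Thakurta and Smith, 2013).** For a deterministic function $g$ on datasets, let
$$\Delta_g(x)=\min\{d(x,x'):g(x')\ne g(x)\},$$
with $\min\emptyset=\infty$. The algorithm $\mathrm{Test}(g,\epsilon,\delta)$ outputs $g(x)$ if
$$\Delta_g(x)+\mathrm{Lap}(1/\epsilon)>1+\log(1/\delta)/\epsilon,$$
in which case we say that it *passes*. Otherwise it outputs a special symbol $\perp$.

The function $\Delta_g$ has sensitivity one, so the decision to pass is $\epsilon$-DP. The Laplace tail gives

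$$\mathbb P(\text{pass})\le\delta e^{\epsilon(\Delta_g(x)-1)}. \tag{3}$$

If two neighbors have different values of $g$, then both have $\Delta_g=1$. Hence the test is $(\epsilon,\delta)$-DP.

**Definition 2 (Normal Form).** An $(\epsilon,\delta)$-*normal form* draws a seed $\omega$ using an $(\epsilon/2,0)$-DP algorithm. It then outputs the result of $\mathrm{Test}(g_\omega,\epsilon/2,\delta)$, where the function $g_\omega$ is determined by the seed.

By basic composition, a normal form is $(\epsilon,\delta)$-DP even if the seed is published. In fact it satisfies more. On input $x$, exclude the event that the test passes while $\Delta_{g_\omega}(x)=1$, which has probability at most $\delta$. Outside this one event, the absolute privacy loss of the seed and output together is at most $\epsilon$ against *all* neighbors of $x$ simultaneously. This strengthens probabilistic differential privacy, the hypothesis of the odometers of Whitehouse et al. (2023), which permits a different failure event for each neighbor.

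**Exponential Races:** Let $(t_y)_{y\in\mathcal Y}$ be independent exponential variables of rate $\kappa$. For $q:\mathcal Y\to[0,\infty)$ with total mass $|q|\in(0,\infty)$, put
$$T(q)=\inf_y\, t_y/q(y),\qquad\text{where } t/0=\infty.$$
We use the following standard facts.

- The infimum is almost surely attained at a unique point $Y(q)$, whose law is $q/|q|$.
- $T(q)$ is exponential with rate $\kappa|q|$ and is independent of $Y(q)$.
- Given $Y(q)$ and $T(q)$, the variables $t_y-q(y)T(q)$ for $y\ne Y(q)$ are independent exponentials of rate $\kappa$.

## 3 Normal Forms

We first give a general sufficient condition for a normal form (Theorem 1). We then verify it for subsampled algorithms (Theorem 2) and for algorithms with small $\delta$ (Theorem 3).

For a set $S$ of positions, let $x\setminus S$ be the *partial dataset* obtained by replacing the records in $S$ with a blank symbol. If $x$ and $x'$ differ only on $S$, then $x\setminus S=x'\setminus S$.

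**Definition 3 (Flatness).** An algorithm is $(a,r,\eta)$-*flat* if its output probabilities $p_x$ extend to functions $p_z:\mathcal Y\to[0,\infty)$, indexed by partial datasets $z$, with the following property. For every dataset $x$, the envelopes

$$\underline p_x(y)=\min_{|S|\le r}e^{a|S|}p_{x\setminus S}(y),\qquad \overline p_x(y)=\max_{|S|\le r}e^{-a|S|}p_{x\setminus S}(y)$$

satisfy $|\overline p_x|-|\underline p_x|\le\eta$.

The functions $p_z$ need not sum to one. Taking $S=\emptyset$ shows that $\underline p_x\le p_x\le\overline p_x$. Increasing $a$ preserves flatness. Unlike in (2), the set $S$ may depend on $y$.

**Theorem 1 (Flat algorithms have normal forms).** *Let $\epsilon>0$ and $0<\delta\le1/2$, and let $r\ge\max\{2,\,32\log(1/\delta)/\epsilon\}$ be an integer. If $A$ is $(\epsilon/16,r,\eta)$-flat, then there is an $(\epsilon,\delta)$-normal form $B$ such that, for every $x$,*
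$$\mathrm{TV}(A(x),B(x))\le3\eta+8\delta.$$

For $A:\mathbb X^n\to\mathcal Y$ and $N\ge n$, let $A^{(N)}$ be the algorithm on $\mathbb X^N$ that draws a uniformly random sequence $I=(I_1,\dots,I_n)$ of distinct positions and outputs $A(x_I)$. On i.i.d. data, $A^{(N)}$ and $A$ have the same output distribution.

**Lemma 1 (Subsampling gives flatness).** *Let $A:\mathbb X^n\to\mathcal Y$ be $(1,\delta_0)$-DP. Let $N\ge2n$, $r\le N/4$, and $\lambda=11n/N$. Then $A^{(N)}$ is $(\lambda,\ r,\ 2e^{\lambda r}n\delta_0)$-flat.*

Together these give our main result.

**Theorem 2 (Normal form).** *Let $A:\mathbb X^n\to\mathcal Y$ be $(1,\delta_0)$-DP with $0<n\delta_0<1$, and put $L=\min\{n,\log(1/(n\delta_0))\}$. Let $0<\epsilon\le1$, $0<\delta\le1/2$, and*
$$N\ge\frac{750\,n}{\epsilon}\max\Big\{1,\frac{\log(1/\delta)}{L}\Big\}.$$
*Then there is an $(\epsilon,\delta)$-normal form $B$ such that, for every $x\in\mathbb X^N$,*
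$$\mathrm{TV}\big(A^{(N)}(x),B(x)\big)\le6\sqrt{n\delta_0}+8\delta.$$

*Proof.* Take $r=\lceil32\log(1/\delta)/\epsilon\rceil$, so that $2\le r\le34\log(1/\delta)/\epsilon$. The hypothesis gives $N\ge176n/\epsilon$ and $N\ge22nr/L\ge22r$. Hence $\lambda\le\epsilon/16$, $\lambda r\le L/2$, and $r\le N/4$. By Lemma 1, $A^{(N)}$ is $(\epsilon/16,r,2\sqrt{n\delta_0})$-flat. Apply Theorem 1. ∎

**Corollary 1.** *Suppose a $(1,\delta)$-DP algorithm solves a statistical task with $n\ge2$ samples and failure probability $\beta$, where $e^{-n}\le\delta\le n^{-2}$. For all $0<\epsilon\le1$ and $k\ge1$, an $(\epsilon,\delta^k)$-normal form solves it with $\lceil1500kn/\epsilon\rceil$ samples and failure probability $\beta+6\delta^{1/4}+8\delta$.*

*Proof.* Here $n\delta\le\sqrt\delta$ and $L\ge\frac12\log(1/\delta)$. Apply Theorem 2. ∎

When no additional data is available, a normal form still exists if $\delta_0$ is small enough.

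**Theorem 3 (Normal form on the same dataset).** *Let $n\ge2$, $0<\epsilon\le1$, $0<\delta\le1/2$, and $r=\lceil2\log(1/\delta)/\epsilon\rceil$. If $A:\mathbb X^n\to\mathcal Y$ is $(\epsilon,\delta_0)$-DP with $\delta_0\le\delta(9n)^{-r}$, then there is a $(16\epsilon,\delta)$-normal form $B$ with $\mathrm{TV}(A(x),B(x))\le11\delta$ for every $x$.*

*Proof.* Define $p_z$ by filling the blanks of $z$ with a fixed record. Then
$$\overline p_x-\underline p_x\le\sum_{|S|\le r}\Big[\big(e^{-\epsilon|S|}p_{x\setminus S}-p_x\big)_++\big(p_x-e^{\epsilon|S|}p_{x\setminus S}\big)_+\Big].$$
There are at most $(n+1)^r$ sets $S$. By (2), the right side has mass at most
$$(n+1)^r\cdot2re^r\delta_0\le(9n)^r\delta_0\le\delta.$$
So $A$ is $(\epsilon,r,\delta)$-flat. Apply Theorem 1 with $16\epsilon$ in place of $\epsilon$. ∎

The seed can also be made independent of the data, so that the test is the only access to the dataset. This is the form obtained through replicability by Bun et al. (2023), with linear rather than quadratic dependence on $n$. The proof is in Appendix A.

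**Theorem 4 (A single test).** *Let $A:\mathbb X^n\to\mathcal Y$ be $(1,\delta_0)$-DP. Let $\epsilon,\beta\in(0,1]$, $0<\delta\le1/2$, and $N\ge750\,n\log(1/\delta)/(\epsilon\beta)$. There is an $(\epsilon,\delta)$-normal form $B$ whose seed is independent of the data, such that $\mathrm{TV}(A^{(N)}(x),B(x))\le\beta+8n\delta_0+\delta$ for every $x\in\mathbb X^N$.*

It remains to prove Lemma 1 and Theorem 1.

***Proof of Lemma 1.*** Fix $x\in\mathbb X^N$ and $y\in\mathcal Y$. Write $\varphi(I)=\mathbb P(A(x_I)=y)$, and define
$$p_{x\setminus S}(y)=m(S):=\mathbb E\big[\varphi(I)\,\mathbf 1\{I\cap S=\emptyset\}\big].$$
This depends only on the partial dataset $x\setminus S$, and $m(\emptyset)=\mathbb P(A^{(N)}(x)=y)$. Since $m$ decreases as $S$ grows, $\overline p_x=p_x$. We must bound $\underline p_x$ from below.

For $k\in[n]$ and $j\notin I$, let $I^{k\to j}$ be $I$ with its $k$th entry replaced by $j$. Put
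$$v(I,k,j)=\big(\varphi(I)-e\,\varphi(I^{k\to j})\big)_+,\qquad b_i(y)=\mathbb E\Big[\sum_{k=1}^n\frac{\mathbf 1\{I_k=i\}}{N-n}\sum_{j\notin I}v(I,k,j)\Big].$$
The datasets $x_I$ and $x_{I^{k\to j}}$ are equal or neighbors, so each $v(I,k,j)$ sums over $y$ to at most $\delta_0$. Therefore

$$\sum_y\sum_{i=1}^Nb_i(y)\le n\delta_0. \tag{4}$$

Now let $|S|<r$ and $i\notin S$. We have
$$m(S)-m(S\cup\{i\})=\mathbb E\big[\varphi(I)\,\mathbf 1\{I\cap S=\emptyset,\ i\in I\}\big].$$
Consider a sequence $I$ counted on the right, with $I_k=i$. The number of positions $j\notin I\cup S$ is
$$D=N-n-|S|\ge(N-n)/2\ge N/4.$$
Averaging over these positions gives
$$\varphi(I)\le\frac1D\sum_{j\notin I\cup S}\Big(e\,\varphi(I^{k\to j})+v(I,k,j)\Big).$$
Each sequence $I^{k\to j}$ here avoids $S\cup\{i\}$. Conversely, each sequence avoiding $S\cup\{i\}$ arises from exactly $n$ pairs $(I,j)$, one for each $k$. Hence
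$$m(S)-m(S\cup\{i\})\le\frac{en}{D}\,m(S\cup\{i\})+2b_i(y).$$
Since $en/D\le4en/N\le\lambda$, we obtain $m(S)\le e^\lambda m(S\cup\{i\})+2b_i(y)$.

Add the elements of an arbitrary set $S$ with $|S|\le r$ one at a time. This gives
$$m(\emptyset)\le e^{\lambda|S|}m(S)+2e^{\lambda r}\sum_{i=1}^Nb_i(y).$$
The last term does not depend on $S$. Thus $p_x(y)-\underline p_x(y)\le2e^{\lambda r}\sum_ib_i(y)$. Summing over $y$ and using (4) completes the proof. ∎

***Proof of Theorem 1.*** We may assume $\eta\le1/3$. Put $a=\epsilon/16$, so that $e^{-ar}\le\delta^2$. The seed is a vector $\omega=(t_y)_{y\in\mathcal Y}$. Let $\mu$ be the law under which its coordinates are independent exponentials of rate
$$\kappa=e^{-3ar}.$$

*Step 1: the function $g_\omega$.* Say that $x$ is *anchored at $y$* if
$$\frac{t_y}{p_{x\setminus S}(y)}<\frac{t_{y'}}{p_{x\setminus S}(y')}\qquad\text{for all }y'\ne y\text{ and all }|S|\le r.$$
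Two datasets within distance $r$ share a partial dataset with at most $r$ blanks. So if both are anchored, they are anchored at the same point.

Let $g_\omega(x)$ be the anchor of the anchored dataset nearest to $x$, with ties broken by a fixed enumeration. If no dataset is anchored, let $g_\omega$ be constant. All index sets are countable, so $g_\omega(x)$ is measurable in $\omega$.

Suppose $x$ is anchored at $y$ and $d(x,x')\le r/2$. The anchored dataset nearest to $x'$ is within distance $r$ of $x$, so $g_\omega(x')=y$. Hence
$$\Delta_{g_\omega}(x)\ge1+\lfloor r/2\rfloor\ge1+r/3.$$
The test can then fail only if $\mathrm{Lap}(2/\epsilon)\le2\log(1/\delta)/\epsilon-r/3$. The right side is at most $-8\log(1/\delta)/\epsilon$. Therefore

$$\text{if $x$ is anchored at $y$, the test outputs $y$ with probability at least }1-\delta. \tag{5}$$

*Step 2: the pure step.* Let $f(u)=(1+u)^{-2}$. This is a decreasing probability density on $[0,\infty)$, and $f(u/c)\le c^2f(u)$ for $c\ge1$. Define
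$$F_x(\omega)=\max\Big\{e^{-4ar},\ \sup_{x'}e^{-4a\,d(x,x')}f\big(T(\underline p_{x'})\big)\Big\}.$$
On input $x$, draw the seed from the law $\nu_x$ whose density with respect to $\mu$ is proportional to $F_x$.

For neighboring inputs, the functions $F_x$ are within a factor $e^{4a}$ of each other at every $\omega$. The same holds for their integrals. Thus this step is $(8a,0)$-DP, and $8a=\epsilon/2$. The resulting algorithm $B$ is an $(\epsilon,\delta)$-normal form.

*Step 3: comparison with an ideal seed.* Let $\nu_x^*$ have density proportional to $F_x^*=f(T(p_x))$ with respect to $\mu$. We claim that

$$\mathrm{TV}(\nu_x,\nu_x^*)\le\eta+3\delta. \tag{6}$$

Suppose $x$ and $x'$ differ exactly on a set $S$ of size $s\le r$. Then
$$\underline p_{x'}\le e^{as}p_{x'\setminus S}=e^{as}p_{x\setminus S}\le e^{2as}\,\overline p_x,$$
and so $f(T(\underline p_{x'}))\le e^{4as}f(T(\overline p_x))$. Datasets at distance more than $r$ contribute at most $e^{-4ar}$ to the supremum in $F_x$. Consequently
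$$f(T(\underline p_x))\le F_x\le e^{-4ar}+f(T(\overline p_x)).$$
The function $F_x^*$ lies between the same two bounds.

Let $\psi(s)=\int_0^\infty se^{-su}f(u)\,du$, so that $\mathbb E_\mu f(T(q))=\psi(\kappa|q|)$. The ratio $\psi(s)/s$ is decreasing, and $|\underline p_x|\le1\le|\overline p_x|$. Hence
$$\mathbb E_\mu|F_x-F_x^*|\le e^{-4ar}+\psi(\kappa|\overline p_x|)-\psi(\kappa|\underline p_x|)\le e^{-4ar}+\eta\,\psi(\kappa).$$
Restricting the integral to $[0,1]$ shows that $\mathbb E_\mu F_x^*=\psi(\kappa)\ge\kappa/(2e)$. By the triangle inequality, the total variation distance between the normalized laws is at most $\mathbb E_\mu|F_x-F_x^*|/\mathbb E_\mu F_x^*$. This ratio is at most
$$\eta+2e\cdot e^{-ar}\le\eta+6\delta^2\le\eta+3\delta,$$
which proves (6).

*Step 4: the ideal seed anchors $x$.* Write $Y=Y(p_x)$ and $T=T(p_x)$. The density of $\nu_x^*$ depends only on $T$. So under $\nu_x^*$:

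- $Y$ has law exactly $p_x$;
- $T$ has density proportional to $e^{-\kappa u}f(u)$;
- given $(Y,T)$, each $t_y$ with $y\ne Y$ stochastically dominates an exponential of rate $\kappa$.

The event $\underline p_x(Y)<p_x(Y)/2$ has probability at most $2(1-|\underline p_x|)\le2\eta$. Outside it, for all $|S|\le r$ and $y\neq Y$,
$$\frac{t_Y}{p_{x\setminus S}(Y)}\le2e^{ar}T,\qquad \frac{t_y}{p_{x\setminus S}(y)}\ge\frac{e^{-ar}t_y}{\overline p_x(y)}.$$
Thus $x$ is anchored at $Y$ unless some $y\ne Y$ has $t_y\le2e^{2ar}T\,\overline p_x(y)$. Given $(Y,T)$, a union bound shows that this has probability at most
$$\min\{1,\ 2\kappa e^{2ar}T|\overline p_x|\}\le\min\{1,4\delta^2T\}\le2\delta\sqrt T.$$
Reweighting a density by a decreasing function can only lower the mean of an increasing function. Therefore
$$\mathbb E\sqrt T\le\int_0^\infty\sqrt u\,f(u)\,du=\pi/2.$$
So $x$ is anchored at $Y$ with probability at least $1-2\eta-\pi\delta$.

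By (5), the test with the ideal seed outputs $Y\sim p_x$ with probability at least $1-2\eta-(\pi+1)\delta$. Combining this with (6) gives $\mathrm{TV}(A(x),B(x))\le3\eta+8\delta$. ∎

## 4 Lower Bounds

Theorem 2 loses a factor $1/\epsilon$ even if the original algorithm is already $(\epsilon,\delta)$-DP. Theorem 3 needs $\log(1/\delta_0)$ of order $\log(n)\log(1/\delta)/\epsilon$. We now show that both requirements are necessary, even for a much larger class of algorithms than normal forms.

### 4.1 Background on Concentrated Privacy and Filters

An algorithm is $\rho$-zCDP if, for all neighbors and all $\alpha>1$, the Rényi divergence $D_\alpha$ between its output laws is at most $\alpha\rho$. We use three known facts.

1. An $(\epsilon,0)$-DP algorithm is $\epsilon^2/2$-zCDP (Bun and Steinke, 2016).
2. For a $\rho$-zCDP algorithm and inputs at distance at most $s$, we have $D_\alpha\le\alpha\rho s^2$ (Bun and Steinke, 2016).
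3. Suppose step $m$ of an interaction is $\rho_m$-zCDP given the earlier outputs, where $\rho_m$ may depend on those outputs. If $\sum_m\rho_m\le\rho$ on every transcript, the interaction is $\rho$-zCDP (Feldman and Zrnic, 2021; Whitehouse et al., 2023, Theorem 1).

**Definition 4 (Standard Composition).** A *standard composition with budget $(\epsilon,\delta)$* runs finitely many steps and outputs a function of the transcript. Each step and its parameters may depend on earlier outputs. Step $m$ is one of the following:

- an arbitrary $\rho_m$-zCDP algorithm, in which case $\delta_m=0$;
- $\mathrm{Test}(g_m,\epsilon_m,\delta_m)$, in which case $\rho_m=\epsilon_m^2/2$.

On every transcript, $\sum_m\rho_m\le\epsilon^2/2$ and $\sum_m\delta_m\le\delta$.

This class allows Laplace noise, Gaussian noise, exponential mechanisms, and stability tests, combined fully adaptively at the advanced composition rate. It contains every $(\epsilon,\delta)$-normal form.

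### 4.2 Optimality of the Normal Forms

**Theorem 5.** *Let $n\ge2$, $0<\epsilon\le1$, $0<\delta_0\le1/4$, and $\ell=\log(1/\delta_0)$.*

1. ***Sample size.*** *Suppose $\delta_0\le n^{-2}$ and $\ell\le\epsilon n/16$. There is a statistical task that an $(\epsilon,\delta_0)$-DP algorithm solves with $n$ samples and failure probability $0.1$, and that has the following property. If $0<\delta\le0.01$ and $\log(1/\delta)\ge16\epsilon\ell$, then every standard composition with budget $(\epsilon,\delta)$ that solves it with failure probability $1/2$ has sample size*
$$N\ge\frac{n}{48\epsilon}\cdot\frac{\log(1/\delta)}{\log(1/\delta_0)}.$$

2. ***Same dataset.*** *Suppose $\ell\le\epsilon\sqrt n/8$. There is an $(\epsilon,\delta_0)$-DP algorithm $A$ on $n$ records with the following property. If a standard composition with budget $(\epsilon',\delta)$ is within total variation distance $1/2$ of $A$ on every input, then*
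$$\log(1/\delta)\le\log4+\epsilon'\Big\lceil\frac{2\log(4/\delta_0)}{\log n}\Big\rceil.$$

The proof is in Appendix B. For $\delta\le\delta_0$, part 1 matches Theorem 2 up to a constant whenever $\epsilon\le1/16$ or $\delta\le\delta_0^{16}$. In the remaining range, the overhead in Theorem 2 is already constant. Part 2, with $\epsilon'=16\epsilon$, matches Theorem 3 up to a constant in the exponent.

Both parts use the same problem. Each record is a set of secret items, and the goal is to output any item. A standard composition can reveal an item only if about $\log(1/\delta)/\epsilon$ records hold it. A general private algorithm can instead output a *random* item, after checking that no small group of records is responsible for more than a $\delta_0$ fraction of the items. That check can succeed even when every individual item is rare.

## 5 Future Directions

Our seed has one coordinate for every possible output, and the function $g_\omega$ searches over all datasets. It would be useful to know which tasks have normal forms that can be computed efficiently.

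For small $\epsilon$, the algorithm behind Theorem 5 tests the stability of a distribution rather than of a value. We do not know whether allowing such tests gives constant overhead for every $\epsilon$.

Finally, our conversion collapses an interaction only after the analyst's strategy has been fixed. A normal form that answers an unknown analyst online remains open.

## A Proof of Theorem 4

Take $r=\lceil32\log(1/\delta)/\epsilon\rceil$ and $\lambda=11n/N$. Then $N\ge22nr/\beta$, so $r\le N/4$ and $\lambda r\le\beta/2$. By Lemma 1, $A^{(N)}$ is $(\lambda,r,\eta)$-flat with $\eta=4n\delta_0$. We may assume $\eta<1$.

Let the seed consist of independent rate-one exponentials $(t_y)$, and define $g_\omega$ as in Step 1 of the proof of Theorem 1. Put $q^-=e^{-\lambda r}\underline p_x$ and $q^+=e^{\lambda r}\overline p_x$. Then $q^-\le p_{x\setminus S}\le q^+$ for all $|S|\le r$.

The dataset $x$ is anchored at $y$ whenever $t_y/q^-(y)<t_{y'}/q^+(y')$ for all $y'\ne y$. This event has probability
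$$\frac{q^-(y)}{q^-(y)+\sum_{y'\ne y}q^+(y')}\ge\frac{q^-(y)}{|q^+|}.$$
These events are disjoint. So $x$ is anchored with probability at least
$$\frac{|q^-|}{|q^+|}\ge e^{-2\lambda r}\,\frac{1-\eta}{1+\eta}\ge1-\beta-2\eta.$$
When $x$ is anchored, its anchor is $Y(p_x)$. The unconditional law of $Y(p_x)$ is $p_x$, so (5) finishes the proof. ∎

## B Proof of the Lower Bounds in Theorem 5

Records are finite subsets of $\mathbb N$, whose elements we call items. Let $U(z)$ be the union of the non-blank records of $z$. Call a dataset $x$ *redundant* if $U(x)\ne\emptyset$ and
$$|U(x\setminus S)|\ge(1-\delta_0/4)\,|U(x)|\qquad\text{for all }|S|\le8\ell/\epsilon.$$

The first lemma is a local test in the spirit of Ghazi et al. (2023).

**Lemma 2.** *There is an $(\epsilon,\delta_0)$-DP algorithm $A$ that, on every redundant $x$, outputs an element of $U(x)$ with probability at least $1-\delta_0/4$.*

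*Proof.* We may assume that a redundant dataset exists. Let $\pi(x)$ be a redundant dataset nearest to $x$, and let $D(x)=d(x,\pi(x))$. Put $\tau=\log(2/\delta_0)/\epsilon$. Since $\ell\ge\log4$ and $\epsilon\le1$, we have $4\tau+2\le8\ell/\epsilon$.

If $D(x)+\mathrm{Lap}(1/\epsilon)\le\tau$, output a uniform element of $U(\pi(x))$. Otherwise output $\perp$. On a redundant input, the probability of $\perp$ is $\frac12e^{-\epsilon\tau}=\delta_0/4$.

The comparison with $\tau$ is $\epsilon$-DP, because $D$ has sensitivity one. Let $x,x'$ be neighbors.

If $D(x)>2\tau$, then $A(x)\ne\perp$ with probability at most $\delta_0/4$, and (1) follows.

If $D(x)\le2\tau$, then $\pi(x)$ and $\pi(x')$ differ on a set $S$ of size at most $4\tau+2$. The uniform laws on $U(\pi(x))$ and $U(\pi(x'))$ are each within total variation distance $\delta_0/4$ of the uniform law on their common subset $U(\pi(x)\setminus S)$. So they are within $\delta_0/2$ of each other, and (1) follows again. ∎

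The second lemma says that standard compositions cannot reveal rare items. Fix sets $H_1,\dots,H_M\subseteq[N]$. For a vector of names $w\in[K]^M$, let $x(w)$ be the dataset whose $i$th record is $\{w_j:i\in H_j\}$.

**Lemma 3.** *Let $w$ be uniform on $[K]^M$, and let $\sigma>0$. A standard composition with budget $(\epsilon,\delta)$, run on $x(w)$, outputs some $w_j$ with $|H_j|\le\sigma$ with probability at most*
$$\delta e^{\epsilon\sigma}+Me^{\epsilon^2\sigma^2/2}/\sqrt K.$$
*This holds for every $\epsilon>0$.*

*Proof.* Write $\Pi(x)$ for the transcript, and first fix $x$. Let $E_x$ be the set of transcripts in which every test that passes has $\Delta_{g_m}(x)>\sigma$. Each $\epsilon_m$ is at most $\epsilon$. Applying (3) conditionally on the past and summing over steps gives
$$\mathbb P(\Pi(x)\notin E_x)\le e^{\epsilon\sigma}\,\mathbb E\sum_m\delta_m\le\delta e^{\epsilon\sigma}.$$

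Define a second interaction $\Pi^x$ in which $x$ is a built-in constant. It behaves like $\Pi$ on its actual input, except that a test that passes releases $g_m(x)$. Each of its tests is then $(\epsilon_m,0)$-DP. By facts 1 and 3, $\Pi^x$ is $\epsilon^2/2$-zCDP. On input $x$, it coincides with $\Pi$.

Let $d(x,x')\le\sigma$. On input $x'$, the two interactions can be coupled to agree until a test with $\Delta_{g_m}(x)\le\sigma$ passes. Hence they give the same probability to every measurable subset of $E_x$. For any event $G$, Cauchy–Schwarz and fact 2 with $\alpha=2$ now give

$$\mathbb P(\Pi(x)\in G\cap E_x)^2\le e^{\epsilon^2\sigma^2}\,\mathbb P(\Pi^x(x')\in G\cap E_x)\le e^{\epsilon^2\sigma^2}\,\mathbb P(\Pi(x')\in G). \tag{7}$$

Fix $j$ with $|H_j|\le\sigma$, and obtain $w'$ from $w$ by resampling coordinate $j$. Then $d(x(w),x(w'))\le\sigma$, and $x(w')$ is independent of $w_j$. So the composition outputs $w_j$ on input $x(w')$ with probability at most $1/K$.

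Apply (7) to the event that the output is $w_j$, and average over $w,w'$ using Jensen's inequality. On input $x(w)$, the probability that the output is $w_j$ and the transcript lies in $E_{x(w)}$ is at most $e^{\epsilon^2\sigma^2/2}/\sqrt K$. Sum over $j$ and add the probability of leaving $E_{x(w)}$. ∎

***Proof of Theorem 5, part 1.*** The hypotheses imply $n\ge16\log4>22$. Hence $\ell\ge6$ and $\delta_0\le1/16$. Put $p=4\ell/n\le1/4$ and $M=\lceil\delta_0^{-4}\rceil$.

The task has one distribution for each set $W\subset\mathbb N$ of size $M$. A record contains each element of $W$ independently with probability $p$. The correct outputs are the elements of $W$.

We first show that $n$ samples suffice. Fix $S\subseteq[n]$ with $|S|\le n/2$. Each item of $W$ is missing from $U(x\setminus S)$ independently, with probability at most $e^{-pn/2}=\delta_0^2\le\delta_0/16$. By Hoeffding's inequality, more than $\delta_0M/8$ items are missing with probability at most
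$$\exp(-M\delta_0^2/128)\le\exp(-n^4/128).$$
A union bound over at most $2^n$ sets shows that, with probability at least $0.99$, this happens for no such $S$. Since $8\ell/\epsilon\le n/2$, the sample is then redundant. The algorithm of Lemma 2 therefore has failure probability at most $0.01+\delta_0/4\le0.1$.

Now take a standard composition with $N<n\log(1/\delta)/(48\epsilon\ell)$ samples. Put $\sigma=\log(1/\delta)/(2\epsilon)$, so that $\sigma\ge6Np$ and $\sigma\ge8\ell$.

Draw uniform names $w\in[K]^M$. Independently, draw sets $H_1,\dots,H_M$ by including each position in each set with probability $p$. When the names are distinct, $x(w)$ is an i.i.d. sample from the distribution with $W=\{w_1,\dots,w_M\}$.

By the Chernoff bound, $\mathbb P(|H_j|>\sigma)\le2^{-\sigma}$. So some $H_j$ is larger than $\sigma$ with probability at most $2e^{4\ell}2^{-8\ell}\le0.01$. Apply Lemma 3 conditionally on the sets $H_j$. The composition outputs one of the names with probability at most
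$$0.01+\sqrt\delta+Me^{\epsilon^2\sigma^2/2}/\sqrt K.$$
As $K\to\infty$, the last term vanishes and the names are distinct with probability tending to one. Since $\sqrt\delta\le0.1$, the success probability is below $1/2$ for some fixed $W$. ∎

***Proof of Theorem 5, part 2.*** Let $A$ be the algorithm of Lemma 2, and put $\sigma=\lceil2\log(4/\delta_0)/\log n\rceil$. The hypothesis gives $n\ge64\ell^2>100$, so $\sigma\le1+\ell\le n$. Let $H_1,\dots,H_M$ be all subsets of $[n]$ of size $\sigma$.

Suppose the names are distinct. Erasing $t\le8\ell/\epsilon\le\sqrt n$ records removes a fraction
$$\binom t\sigma\Big/\binom n\sigma\le(t/n)^\sigma\le n^{-\sigma/2}\le\delta_0/4$$
of the items. Thus $x(w)$ is redundant, and $A$ outputs one of the names with probability at least $15/16$.

Consider a standard composition with budget $(\epsilon',\delta)$ such that $\delta e^{\epsilon'\sigma}\le1/4$. By Lemma 3 with $K$ large, there are distinct names for which it outputs a name with probability at most $1/3$. On that input, its total variation distance from $A$ is at least $15/16-1/3>1/2$. Hence any composition within distance $1/2$ of $A$ on every input has $\delta e^{\epsilon'\sigma}>1/4$, which gives the stated bound. ∎
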